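\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RLCT}{{\rm RLCT}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Partial correlation tubes\\ and the size of the parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a Gaussian DAG model with unit error variances, and a partial correlation that does not vanish identically. The edge weights in $[-r,r]^E$ for which this correlation is at most $\lambda$ in absolute value fill a volume of order $\lambda^\ell(-\ln\lambda)^{m-1}$ as $\lambda\to0$. Lin, Uhler, Sturmfels and B\"uhlmann observed that the pair $(\ell,m)$ can change as $r$ grows. We prove that the radius at which it stops changing has order $p/\ln p$, in the worst case over DAGs with $p$ nodes. The upper bound rests on a parametrization of the model by network flows. The lower bound comes from graphs with a single undirected cycle. We also prove that, for $r=1$, it is NP-hard to decide whether the volume has order $\lambda$ or $\lambda(-\ln\lambda)$.
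\end{abstract}

\section{Introduction}
\label{sec:intro}

Algorithms that learn a directed acyclic graph (DAG) by testing partial correlations can fail when one of these correlations is small but not zero. Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY} bounded the prior probability of this event. Lin, Uhler, Sturmfels and B\"uhlmann \cite{LUSB} showed that its asymptotic order is governed by the singularities of a real hypersurface. Both papers work mainly with edge weights in $[-1,1]$. A singularity outside that range is invisible to their analysis, although it matters for a wider prior. In this paper we determine how far out the decisive singularities can lie.

We first fix notation. Let $G=(V,E)$ be a DAG. The matrix $A$ has the entry $a_{uv}$ for each edge $u\to v$, and zeros elsewhere. The model is $X=A^TX+\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. Its concentration and covariance matrices are
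$$
K=MM^T\quad\text{and}\quad\Sigma=K^{-1},\qquad\text{where } M=I-A.
$$
Take distinct nodes $i,j$ and a set $S\subseteq V\setminus\{i,j\}$. We put $R=V\setminus(S\cup\{i,j\})$ and abbreviate $\{i\}\cup R$ to $iR$. Then
\begin{equation}\label{eq:f}
|\corr(i,j|S)|=\frac{|f|}{\sqrt{\det K_{iR,iR}\,\det K_{jR,jR}}},
\qquad f=\det K_{iR,jR}=\pm\det\Sigma_{iS,jS}.
\end{equation}
We always assume that the polynomial $f$ is not zero. Equivalently, $i$ and $j$ are d-connected given $S$ \cite{SGS}.

For a prior density $\varphi$ on $\R^E$, let $V_{i,j|S}(\lambda)$ be the probability of the \emph{tube} $\{a:|\corr(i,j|S)|\le\lambda\}$. Let $V_G(\lambda)$ be the probability of the union of the tubes over all d-connected triples. This is the probability that $\lambda$-strong-faithfulness fails. If $\varphi$ is uniform on the cube $\Omega_r=[-r,r]^E$, then by \cite[Theorem 3.8]{LUSB} there are a rational $\ell>0$ and an integer $m\ge1$ with
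\begin{equation}\label{eq:asymp}
V_{i,j|S}(\lambda)\,\asymp\,\lambda^\ell(-\ln\lambda)^{m-1}\qquad\text{as }\lambda\to0.
\end{equation}
Here $\asymp$ means that the ratio stays between two positive constants, which may depend on $G$ and $\varphi$. The pair $(\ell,m)$ is the \emph{real log canonical threshold} of $f$ over $\Omega_r$, and we denote it by $\RLCT_r(i,j|S)$.

Example 4.8 of \cite{LUSB} gives a graph on four nodes for which this pair is $(1,1)$ on the unit cube and $(1,2)$ on a larger one. The authors remark that the asymptotics no longer change once the parameter space is large enough, and in their final section they ask how the asymptotics depend on that space. We define the \emph{stabilization radius}
$$
\rho_G(i,j|S)=\inf\bigl\{r>0\,:\,\RLCT_L(i,j|S)=\RLCT_r(i,j|S)\text{ for all }L\ge r\bigr\},
$$
and we let $\rho(p)$ be its maximum over all d-connected triples in DAGs with at most $p$ nodes. Our main result is that, for an absolute constant $c$ and all $p\ge4$,
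\begin{equation}\label{eq:main}
\frac{p}{4\ln p}\;\le\;\rho(p)\;\le\;\frac{c\,p}{\ln p}.
\end{equation}
So no fixed cube gives the worst-case order of every tube in every graph, but a cube of sublinear radius does. The order on that cube is also the order under a Gaussian prior. The upper bound carries over to $V_G(\lambda)$. The lower bound carries over to the union of the tubes of adjacent pairs, but we do not prove it for $V_G(\lambda)$.

Our second result concerns the unit cube. The last problem posed in \cite{LUSB} is to describe, in terms of the graph, the exponents that occur in the asymptotic expansion of the volume. We show that it is NP-hard to decide whether $\RLCT_1(i,j|S)$ is $(1,1)$ or $(1,2)$. Unless ${\rm P}={\rm NP}$, no description of even the leading exponents of a single tube in $[-1,1]^E$ can be evaluated in polynomial time.

The closest work since \cite{LUSB} is that of Draisma \cite{Draisma}. He proved that the real hypersurface $\{f=0\}$ is smooth if $i\to j$ and every descendant of $j$ in $S$ is a child of $i$. This covers all complete DAGs. For those triples, and for the trees in \cite[\S5]{LUSB}, the stabilization radius is zero. We know of no earlier bound on $\rho(p)$ apart from the four-node example. For comparison, the general bounds on the radius of a ball that meets a given real variety are doubly exponential in the number of variables \cite{BR}.

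In Section \ref{sec:graphs} we introduce the graphs that supply our examples. Section \ref{sec:radius} states the two halves of (\ref{eq:main}) and proves the lower bound, and Section \ref{sec:hard} proves the hardness result. The upper bound takes up the next two sections. In Section \ref{sec:flows} we pass to coordinates in which the parameters form a linear space of flows. In Section \ref{sec:shrink} we solve the resulting combinatorial problem.

\section{Feedback graphs}
\label{sec:graphs}

Let $n$ be odd. A \emph{feedback graph of length $n$} is a DAG whose nodes are $i,j,z_1,\dots,z_n$ and the elements of a further set $W$. Its edges are those of the path
$$
i\to j\to z_1\leftarrow z_2\to z_3\leftarrow\cdots\to z_n,
$$
together with some edges from $W$ to $W\cup\{j,z_n\}$. We condition on $S=\{z_1,z_3,\dots,z_n\}$.

Write $w_k$ for the weight of the edge between $z_{k-1}$ and $z_k$, where $z_0=j$. Set
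$$
w=(-1)^{(n-1)/2}w_1\cdots w_n,\qquad D_0=D_1=1,\qquad D_k=D_{k-1}+w_k^2D_{k-2}.
$$
Thus $D_k$ is the sum, over all matchings in the path $z_1,\dots,z_k$, of the product of the squared weights in the matching. For $v\in W$, let $\alpha_v$ and $\beta_v$ be the total weights of the directed paths from $v$ to $z_n$ and to $j$, respectively, whose interior nodes lie in $W$.

\begin{prop}\label{prop:formula}
In a feedback graph we have $f=\pm a_{ij}\,g$, where
\begin{equation}\label{eq:g}
g\,=\,D_n+D_{n-1}\sum_{v\in W}\alpha_v^2+w\sum_{v\in W}\alpha_v\beta_v .
\end{equation}
If $g>0$ on $\Omega_r$, then $\RLCT_r(i,j|S)=(1,1)$. If $g$ takes a negative value on $\Omega_r$, then $\RLCT_r(i,j|S)=(1,2)$.
\end{prop}

\begin{proof}
Put $Y_1=X_{z_1}-w_1X_j$, and $Y_k=X_{z_k}$ for $k=3,5,\dots,n$. A column operation in $\Sigma_{iS,jS}$ replaces $X_S$ by $Y$ in the columns. Since $Y$ is independent of $X_i$, row $i$ becomes $(a_{ij},0,\dots,0)$. Hence $f=\pm a_{ij}\det\Cov(X_S,Y)$. With unit vectors indexed by $1,3,\dots,n$,
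$$
\Cov(X_S,Y)=I+BB^T+\Bigl(\sum\alpha_v^2\Bigr)e_ne_n^T+w_1\Bigl(\sum\alpha_v\beta_v\Bigr)e_1e_n^T,
$$
where $B$ is the matrix of weights between the odd and the even nodes of $z_1,\dots,z_n$. By the Cauchy--Binet formula, $I+BB^T$ has determinant $D_n$, and the cofactor of its last diagonal entry is $D_{n-1}$. This matrix is tridiagonal with subdiagonal entries $w_2w_3,w_4w_5,\dots$, so the cofactor of its upper right entry is $(-1)^{(n-1)/2}w_2\cdots w_n$. Linearity in the last column gives (\ref{eq:g}).

If $g>0$ on $\Omega_r$, then $|f|$ is comparable to $|a_{ij}|$ there, and the threshold is $(1,1)$. In general, $g$ does not involve $a_{ij}$, and it is affine in $w_1$ with a positive constant term. So $\partial g/\partial w_1\ne0$ at every zero of $g$, and near such a zero $a_{ij}$ and $g$ are part of a coordinate system. If $g$ is negative somewhere on $\Omega_r$, then $a_{ij}=g=0$ at an interior point, because $g(0)=1$. Two smooth hypersurfaces that cross normally in the interior give the threshold $(1,2)$ \cite[Theorem 7.1]{LUSB}.
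\end{proof}

\begin{ex}\label{ex:cycle}
Let ${\rm Loop}_n$ be the feedback graph in which $W$ is a single node $u$, with edges $u\to z_n$ and $u\to j$ of weights $\alpha$ and $\beta$. It has $n+3$ nodes, and its skeleton is a cycle with one pendant edge. The graph in \cite[Example 4.8]{LUSB} is ${\rm Loop}_1$, for which $g=1+\alpha^2+w_1\alpha\beta$. This is positive on $\Omega_r$ if $r^2<2$. If $r^2>2$, it is negative at $(\alpha,\beta,w_1)=(1,r,-r)$. The stabilization radius of that example is therefore $\sqrt2$. \qed
\end{ex}

The effect of the path $j,z_1,\dots,z_n$ on the sign of $g$ is measured by its \emph{gain}
$$
\gamma\,=\,\frac{w^2}{D_nD_{n-1}}.
$$
Let $\bar D_k$ be the Fibonacci number obtained from $D_k$ by setting all weights to $1$, and put $\Theta_n=\bar D_n\bar D_{n-1}$.

\begin{lem}\label{lem:gain}
On $\Omega_r$ we have $\gamma\le r^2(1+1/r)^{1-n}$. On $\Omega_1$ the maximum of $\gamma$ is $1/\Theta_n$, and it is attained at $w_1=\dots=w_n=1$.
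\end{lem}

\begin{proof}
For $2\le k\le n$ put $s_k=w_k^2D_{k-2}/D_{k-1}$, so that $1+s_k=D_k/D_{k-1}$. Then
$$
\gamma=w_1^2\prod_{k=2}^n\frac{s_k}{1+s_k}\qquad\text{and}\qquad
s_ks_{k+1}\le(1+s_k)s_{k+1}=w_{k+1}^2\le r^2 .
$$
Since $(1+s_k)(1+s_{k+1})\ge(1+\sqrt{s_ks_{k+1}})^2$, two consecutive factors of the product contribute at most $(1+1/r)^{-2}$. The number $n-1$ of factors is even, and the first claim follows.

Deleting an edge from a matching leaves a matching. So, as functions of $w_k$, both $D_n$ and $D_{n-1}$ have the form $d+d'w_k^2$ with $0\le d'\le d$. The function $t/(d+d't^2)$ is nondecreasing on $[0,1]$. Hence $\gamma=(|w|/D_n)(|w|/D_{n-1})$ is nondecreasing in each $|w_k|$ on $\Omega_1$.
\end{proof}

\section{The stabilization radius}
\label{sec:radius}

We state the upper bound for a class of priors that need not have compact support. A density $\varphi$ on $\R^E$ is \emph{rapidly decreasing} if $(1+\|a\|)^k\varphi(a)$ is bounded for every $k$. Gaussian densities and bounded densities with compact support are examples.

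\begin{thm}\label{thm:upper}
There is an absolute constant $c$ with the following property. Let $G$ be a DAG with at most $p$ nodes in which $i$ and $j$ are d-connected given $S$. Put $r=cp/\ln p$ and $(\ell,m)=\RLCT_r(i,j|S)$. Then
$$
V_{i,j|S}(\lambda)\,\asymp\,\lambda^\ell(-\ln\lambda)^{m-1}
$$
for every rapidly decreasing prior that is bounded away from zero on $\Omega_r$. In particular, $\rho(p)\le cp/\ln p$.
\end{thm}

The proof is given in Sections \ref{sec:flows} and \ref{sec:shrink}. The measure of a finite union lies between the maximum and the sum of the measures of its parts, so we obtain the following.

\begin{cor}\label{cor:VG}
The order of $V_G(\lambda)$ as $\lambda\to0$ is the same for all priors in Theorem \ref{thm:upper}.
\end{cor}

The radius in Theorem \ref{thm:upper} is optimal up to the value of $c$.

\begin{thm}\label{thm:lower}
Let $p\ge4$, and let $n$ be the odd number in $\{p-4,p-3\}$. In ${\rm Loop}_n$, the threshold $\RLCT_r(i,j|S)$ equals $(1,1)$ for $r\le p/(4\ln p)$ and equals $(1,2)$ for all sufficiently large $r$. Hence $\rho(p)\ge p/(4\ln p)$.
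\end{thm}

\begin{proof}
The polynomial $g=D_n+D_{n-1}\alpha^2+w\alpha\beta$ has degree one in $\beta$, so it is negative somewhere in $\R^E$. This settles the case of large $r$, by Proposition \ref{prop:formula}.

Minimizing over $\alpha$ gives $g\ge D_n(1-\gamma\beta^2/4)$. By Lemma \ref{lem:gain}, $g$ is positive on $\Omega_r$ if
\begin{equation}\label{eq:positive}
r^4<4(1+1/r)^{n-1}.
\end{equation}
It remains to check this for $r=p/(4\ln p)$. It is clear if $r<1$. If $r\ge1$, we use $4\ln(4\ln p)\ge6$ to get
$$
4(r+1)\ln r\,=\,p-4r\ln(4\ln p)+4\ln r\,\le\,p-6r+4(r-1)\,\le\,n-1.
$$
Since $\ln(1+1/r)\ge1/(r+1)$, inequality (\ref{eq:positive}) follows.
\end{proof}

Adjacency-faithfulness is the part of strong-faithfulness that concerns pairs joined by an edge \cite[Remark 4.9]{LUSB}. Let $V_G^{\rm adj}(\lambda)$ be the probability of the union of the tubes of all such pairs, over all conditioning sets.

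\begin{cor}\label{cor:adj}
Let $G={\rm Loop}_n$ be as in Theorem \ref{thm:lower}, with the uniform prior on $\Omega_r$. Then $V_G^{\rm adj}(\lambda)\asymp\lambda$ for $r\le p/(4\ln p)$, and $V_G^{\rm adj}(\lambda)\asymp\lambda(-\ln\lambda)$ for sufficiently large $r$.
\end{cor}

\begin{proof}
It suffices to show that every other adjacent triple has a smooth hypersurface. If the head of the edge has no children, this follows from Draisma's theorem quoted in Section \ref{sec:intro}. The remaining triples are $(v,j,S')$, where $v$ is one of the two parents $i,u$ of $j$. Let $v'$ be the other parent, and put $R'=V\setminus(S'\cup\{v,j\})$.

Let $y$ be the conditional mean of $X$ given $X_j=1$ and $X_{vS'}=0$. Its other coordinates are determined by $(Ky)_{R'}=0$. Put $\eta=M^Ty$. The hypersurface is the zero set of the Schur complement $(Ky)_v=(M\eta)_v$. Neither $y$ nor $\eta$ involves row $v$ of $M$, so the derivative of this function with respect to $a_{vj}$ is $-\eta_j$. At a singular point we thus have
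$$
0=\eta_j=1-a_{v'j}y_{v'},
$$
and so $y_{v'}\neq0$. Because $\eta_j=0$, the equations $(Ky)_{R'}=0$ remain valid after the two edges into $j$ are deleted. In the resulting graph, $v'$ is therefore d-connected to $j$ given $vS'$. That graph consists of the isolated node $i$ and the path $j\to z_1\leftarrow\cdots\to z_n\leftarrow u$. This forces $v'=u$ and $S'=S$.
\end{proof}

\section{Hardness on the unit cube}
\label{sec:hard}

In a feedback graph, the threshold on $\Omega_1$ depends on the sign of the minimum of $g$. We now choose $W$ so that this minimum encodes a maximum cut.

\begin{thm}\label{thm:hard}
Given a DAG, an edge $i\to j$ and a set $S$, it is NP-hard to decide whether $\RLCT_1(i,j|S)$ equals $(1,2)$. This holds even for instances in which the only other possible value is $(1,1)$, and in which the threshold on all sufficiently large cubes is $(1,2)$.
\end{thm}

\begin{proof}
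Let $H$ be an undirected graph with $h$ vertices and $d$ edges, and let $1\le k\le d$. Write ${\rm mc}(H)$ for the largest number of edges in a cut of $H$. Deciding whether ${\rm mc}(H)\ge k$ is NP-complete \cite{GJS}. Put $b=256hd^2$ and $Q=8hb$. Let $n$ be the least odd positive integer for which
\begin{equation}\label{eq:padding}
P:=4\Theta_n-(2hb^2+4Qk-2Q)
\end{equation}
is nonnegative. The numbers $\Theta_n$ grow exponentially and satisfy $\Theta_{n+2}\le16\,\Theta_n$, so $n$ and $P$ are bounded by a polynomial in $h$. We form the feedback graph of length $n$ in which $W$ consists of
\begin{itemize}
\item $2b-2$ \emph{relay nodes}, each with the single child $j$;
\item for each vertex $v$ of $H$, a node $v$ with children $z_n$ and $j$, and a node $v'$ whose children are $v$ and all relay nodes;
\item for each edge $uv$ of $H$, a set of $Q$ \emph{edge nodes}, each with children $u$ and $v$;
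\item $P$ \emph{padding nodes}, each with children $z_n$ and $j$.
\end{itemize}
The polynomial $g$ has degree one in $w_1$, so the threshold on large cubes is $(1,2)$.

If $w=0$, then $g>0$. Otherwise we divide the weights of the edges from $W$ to $z_n$ by $t=-w/(2D_{n-1})$. This divides each $\alpha_v$ by $t$ and leaves $\beta_v$ unchanged. For the rest of the proof, $\alpha_v$ denotes the rescaled value. Formula (\ref{eq:g}) becomes
\begin{equation}\label{eq:score}
g=D_n\Bigl(1-\frac{\gamma Z}{4}\Bigr),\qquad Z=\sum_{v\in W}(2\alpha_v\beta_v-\alpha_v^2).
\end{equation}
We call the summands of $Z$ the \emph{scores} of the nodes. A score is at most $\beta_v^2$. Relay nodes have score $0$, and padding nodes have score at most $1$.

Suppose first that ${\rm mc}(H)\ge k$, and describe a maximum cut by signs $\sigma_v=\pm1$. Take $w_1=\dots=w_n=1$. We can choose the other weights so that
$$
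(\alpha_v,\beta_v)=(b,\sigma_v),\qquad(\alpha_{v'},\beta_{v'})=(b,\,2b-2+\sigma_v),
$$
and so that $(\alpha,\beta)=(1,1)$ at each padding node. The scores of $v$ and $v'$ add up to at least $2b^2-8b$. For a cut edge $uv$ with $\sigma_u=1$, give each of its edge nodes the weight $1$ to $u$ and the weight $-1+2/b$ to $v$. Such a node has $(\alpha,\beta)=(2,2-2/b)$ and score $4-8/b$. Give the other edge nodes zero weights. Then
$$
Z\,\ge\,2hb^2+P+4Qk-8hb-8Qd/b\,>\,2hb^2+P+4Qk-2Q\,=\,4\Theta_n,
$$
and hence $g<0$. Before rescaling, the weights from $W$ to $z_n$ are at most $b/(2\bar D_{n-1})$ in absolute value. This is at most $1$, because $8\bar D_{n-1}^2\ge4\Theta_n\ge2b^2$. So the point lies in $\Omega_1$, and the threshold is $(1,2)$.

Now suppose that ${\rm mc}(H)\le k-1$, and take any point of $\Omega_1$ with $w\neq0$. Changing the signs of all edges at a node of $W$ preserves all scores. So we may assume $\alpha_v\ge0$ for each vertex $v$ of $H$. Put $y=|\alpha_{v'}|$. Since $y\le\alpha_v$, $|\beta_v|\le1$ and $|\beta_{v'}|\le2b-1$, the scores of $v$ and $v'$ add up to at most
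$$
2\alpha_v-\alpha_v^2+(4b-2)y-y^2\,\le\,(2b\alpha_v-\alpha_v^2)+(2by-y^2)\,\le\,2b^2-(\alpha_v-b)^2 .
$$
Let $\Delta$ be the maximum of $|\alpha_v-b|$ over the vertices of $H$.

Consider an edge node with weights $a,a'$ to $u,v$. It has $\alpha=a\alpha_u+a'\alpha_v$ and $\beta=a(\beta_u-\beta_v)+(a+a')\beta_v$. If its score is positive, then $|\alpha|<2|\beta|\le4$, and therefore $|a+a'|\le(4+2\Delta)/b$. Both $|\beta|$ and $|\beta_u-\beta_v|$ are at most $2$. It follows that in all cases the score is at most
$$
(\beta_u-\beta_v)^2+(16+8\Delta)/b .
$$
The sum of $(\beta_u-\beta_v)^2$ over the edges of $H$ is convex on $[-1,1]^h$, so it is at most $4\,{\rm mc}(H)$. Using $Qd/b=8hd$, we obtain
\begin{align*}
Z&\le 2hb^2+P+4Q(k-1)+8hd\,(16+8\Delta)-\Delta^2\\
&\le 2hb^2+P+4Q(k-1)+2048h^2d^2\,=\,4\Theta_n-Q .
\end{align*}
By Lemma \ref{lem:gain} and (\ref{eq:score}), $g$ is positive on $\Omega_1$, and the threshold is $(1,1)$.
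\end{proof}

\section{Flow coordinates}
\label{sec:flows}

We now turn to Theorem \ref{thm:upper}. Let $\vol_L(\lambda)$ be the Lebesgue volume of $\{a\in\Omega_L:|f(a)|\le\lambda\}$. We shall prove that, for $r=cp/\ln p$,
\begin{equation}\label{eq:compare}
\vol_L(\lambda)\,\le\,L^{O(1)}\,\vol_r\bigl(L^{O(1)}\lambda\bigr)\qquad\text{for all }L\ge2\text{ and }\lambda>0 .
\end{equation}
The exponents written as $O(1)$ may depend on the graph, but not on $L$ or $\lambda$. Each principal minor of $K$ is $1$ plus a sum of squares \cite[Lemma 4.2]{LUSB}, so on $\Omega_L$ it lies between $1$ and $L^{O(1)}$.

We first simplify the graph in four steps.
\begin{enumerate}
\item Delete the nodes outside $S\cup\{i,j\}$ that have no descendant in that set. This does not change $\Sigma_{iS,jS}$.
\item Delete the edges that leave $S$. They do not occur in $K_{iR,jR}$.
\item Delete the connected components that do not contain $i$. The node $j$ survives because $f\ne0$, and $f$ is divided by a principal minor of $K$.
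\item Give each of $i$ and $j$ a new child, and put these two nodes in $S$. Among the old entries of $K$ only $K_{ii}$ and $K_{jj}$ change, so $f$ is unchanged.
\end{enumerate}
None of these steps affects the validity of (\ref{eq:compare}). We may thus assume that $G$ is connected and that $S$ is exactly its set of childless nodes. With $U=V\setminus S$, we now have $|U|\le p$ and $|V|\le p+2$.

For $(a,\tau)\in\R^E\times\R$, let $x$ and $\xi$ be the conditional means of $X$ and $\epsilon$, given $X_i=\tau$ and $X_S=0$. They form the unique solution of
\begin{equation}\label{eq:means}
x_i=\tau,\qquad x_S=0,\qquad\xi=M^Tx,\qquad(M\xi)_u=0\quad\text{for }u\in jR .
\end{equation}
By Cramer's rule,
\begin{equation}\label{eq:cramer}
|x_j|=|\tau f|\,/\det K_{jR,jR}.
\end{equation}

We define a directed graph $\Gamma$ with vertices $u^+$ for $u\in U$ and $v^-$ for $v\in V$. A related doubling of the nodes is used in the theory of trek separation \cite{STD}. Each edge $u\to v$ of $G$ gives a \emph{free arc} $[u,v]$ from $v^-$ to $u^+$. Each $u\in U$ gives a \emph{rigid arc} $[u,u]$ from $u^-$ to $u^+$. The graph $\Gamma$ is connected and has $N\le2p+2$ vertices. Its \emph{root} is $o=i^+$. We obtain $\widehat\Gamma$ from $\Gamma$ by adding, for each $v\in V$, a \emph{supply arc} $[v]$ from $o$ to $v^-$. Paths, cycles and trees in these graphs are taken without regard to direction.

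A \emph{circulation} is a real function on the arcs of $\widehat\Gamma$ whose net inflow at every vertex is zero. It is \emph{admissible} if it has no zero entry and is positive on the supply arcs. We put
\begin{equation}\label{eq:F}
F_{[u,v]}=x_uM_{uv}\xi_v\quad\text{on free and rigid arcs},\qquad F_{[v]}=\xi_v^2 .
\end{equation}
The net inflow of $F$ is $\xi_v(\xi-M^Tx)_v$ at $v^-$ and $x_u(M\xi)_u$ at $u^+$. By (\ref{eq:means}) it vanishes at all vertices other than $o$, and hence at $o$ too. So $F$ is a circulation. When it is admissible, we have
\begin{equation}\label{eq:inverse}
|\xi_v|=\sqrt{F_{[v]}},\qquad
|x_u|=\frac{|F_{[u,u]}|}{\sqrt{F_{[u]}}},\qquad
|a_{uv}|=\frac{|F_{[u,v]}|}{|F_{[u,u]}|}\sqrt{\frac{F_{[u]}}{F_{[v]}}} .
\end{equation}
These are monomials in the $|F_e|$, where we allow real exponents. The \emph{height} of an admissible circulation is the largest of the numbers $|a_{uv}|$ in (\ref{eq:inverse}).

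\begin{lem}\label{lem:coordinates}
Outside a null set, the map $(a,\tau)\mapsto F$ is a $2^{|V|}$-to-one local diffeomorphism onto the set of admissible circulations. It satisfies
$$
da\,d\tau\,=\,\det(K_{jR,jR})\,\psi(F)\,dF,
$$
where $dF$ is a Lebesgue measure on the space of circulations and $\psi$ is a monomial in the $|F_e|$.
\end{lem}

\begin{proof}
Let $F$ be admissible. Each choice of signs in $\xi_v=\pm\sqrt{F_{[v]}}$ determines $x_U$ and $a$ through (\ref{eq:F}). Conservation of flow then gives (\ref{eq:means}) with $\tau=x_i$. So $F$ has exactly $2^{|V|}$ preimages.

Admissible circulations exist. Indeed, $\Gamma$ is connected, so some circulation is positive on all supply arcs. Every arc lies on a cycle, since each $u^+$ has at least two neighbors and each $v^-$ is joined to $o$ by a supply arc. A small generic perturbation is therefore admissible. The entries of $F$ are analytic in $(a,\tau)$, so they vanish only on a null set.

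To find the Jacobian, regard $a$, $x_U$ and $\xi$ as independent variables, with standard volume form $\omega$. Put $y=\xi-M^Tx$ and $z=(M\xi)_{jR}$. Taking a Schur complement in the Jacobian matrix of $(y,z)$ with respect to $(\xi,x_{jR})$ gives
$$
da\wedge dx_i\wedge dy\wedge dz\,=\,\pm\det(K_{jR,jR})\,\omega .
$$
Formula (\ref{eq:F}) defines a map to the space of all functions on the arcs, which has the same dimension. Its Jacobian matrix is triangular, and its determinant $J$ is a nonzero constant times a monomial in $a,x,\xi$. As linear coordinates on the target we take the entries outside a spanning tree, with volume form $dF$, and the net inflows $\xi_vy_v$ and $x_uz_u$ at the vertices other than $o$. This change of coordinates is unimodular. At points where $y=z=0$ we get
$$
J\,\omega\,=\,\pm\prod_{v\in V}\xi_v\prod_{u\in jR}x_u\;\,dF\wedge dy\wedge dz .
$$
Comparing the two displays and using (\ref{eq:inverse}) proves the formula, after a constant is absorbed into $dF$.
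\end{proof}

Up to principal minors of $K$, both the tube and the volume form are now described by monomials. So the orders of magnitude of the entries of $F$ control the volume. The next statement says that any orders of magnitude that occur over a large cube also occur over a small one. It is proved in Section \ref{sec:shrink}.

\begin{prop}\label{prop:shrink}
There is an absolute constant $c_0$ such that the following holds with $r_0=c_0p/\ln p$. For every $L$ there is a finite number $C$, depending on $L$ and on the graph, such that each admissible circulation $F$ of height at most $L$ has an admissible partner $F'$ of height at most $r_0$ with
$$
C^{-1}\le|F'_e/F_e|\le C\qquad\text{for all arcs }e.
$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We take $c=2c_0$, so that $r=2r_0$. By the Tarski--Seidenberg theorem, the infimum of the valid constants $C$ is a semialgebraic function of $L$. It is finite and nondecreasing. Semialgebraic functions grow at most polynomially at infinity \cite[\S2.6]{BCR}, so we may take $C=L^{O(1)}$.

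Let $\mathcal T$ be the set of admissible circulations of height at most $L$ with $1\le|x_i|\le2$ and $|x_j|\le2\lambda$. By (\ref{eq:cramer}) and Lemma \ref{lem:coordinates},
$$
\vol_L(\lambda)\le L^{O(1)}\int_{\mathcal T}\psi\,dF .
$$
Partition the admissible circulations into \emph{cells} according to the integers $\lfloor\log_2|F_e|\rfloor$. In each cell that meets $\mathcal T$, choose a point $F\in\mathcal T$ and a partner $F'$. Associate with the cell the set $\mathcal B$ of all circulations $F''$ such that $|F''_e-F'_e|\le|F'_e|/5$ for every $e$.

The cell is contained in the dilate $10C\,(\mathcal B-F')$. The values of $\psi$ on the cell and on $\mathcal B$ agree up to a factor $L^{O(1)}$. Hence the integral of $\psi$ over the cell is at most $L^{O(1)}$ times its integral over $\mathcal B$. A point of $\mathcal B$ determines each $\log_2|F_e|$ up to an error $1+\log_2C$, so no point lies in more than $L^{O(1)}$ of the sets $\mathcal B$.

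By (\ref{eq:inverse}), every point of $\mathcal B$ is admissible of height at most $(3/2)^{3/2}r_0\le r$. It also satisfies $|x_i|^{\pm1}\le L^{O(1)}$ and $|x_j|\le L^{O(1)}\lambda$. Its preimages $(a,\tau)$ therefore have $a\in\Omega_r$, $|\tau|\le L^{O(1)}$ and $|f(a)|\le L^{O(1)}\lambda$. Summing over the cells and applying Lemma \ref{lem:coordinates} again gives (\ref{eq:compare}).

We return to the original graph. By (\ref{eq:f}) and (\ref{eq:asymp}), $\vol_r(t)$ is at most a constant times $t^\ell\max(1,-\ln t)^{m-1}$ for all $t>0$. So (\ref{eq:f}) and (\ref{eq:compare}) show that, for $\lambda\le1/e$, the part of the tube inside $\Omega_L$ has Lebesgue volume at most $L^{O(1)}\lambda^\ell(-\ln\lambda)^{m-1}$. We integrate $\varphi$ separately over $\Omega_2$ and over the shells $\Omega_L\setminus\Omega_{L/2}$ for $L=4,8,\dots$. The resulting series converges because $\varphi$ is rapidly decreasing. This bounds $V_{i,j|S}(\lambda)$ from above. The matching lower bound holds because $\varphi$ is bounded away from zero on $\Omega_r$.
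\end{proof}

\section{Shrinking a circulation}
\label{sec:shrink}

In this section we prove Proposition \ref{prop:shrink}. We route the supply to the root along a spanning tree, which we cut into about $\frac14\log_2N$ blocks. The supply per node doubles from one block to the next. The flow on an arc is then comparable to the total supply of one block, while all supplies stay within a factor $O(N^{1/4})$ of each other. This balance produces the bound $N/\ln N$. Most of the work goes into keeping the rigid arcs large, since they appear in the denominator of (\ref{eq:inverse}).

Suppose that no constant $C$ works for some $L$. Then there is a sequence of admissible circulations $F$ of height at most $L$ whose $n$th term has no partner with $C=n$. We suppress the index $n$. To reach a contradiction, it suffices to construct, along a subsequence, partners of height $O(N/\ln N)$ whose ratios $|F'_e/F_e|$ stay bounded away from $0$ and $\infty$. Throughout this section, the constants in $O(\cdot)$ are absolute.

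Pass to a subsequence along which all ratios $|F_e/F_g|$ and all $|a_{uv}|$ converge in $[0,\infty]$. On the real span of the sequences $\ln|F_e|$, choose a linear projection $\pi$ whose kernel consists of the bounded sequences. Define the sequence $\mu_e=\exp\pi(\ln|F_e|)$. Then $|F_e|/\mu_e$ is bounded away from $0$ and $\infty$. Any monomial in the $\mu_e$ that is bounded away from $0$ and $\infty$ is identically $1$, since its logarithm lies in both the image and the kernel of $\pi$.

For any two arcs, then, either $\mu_e=\mu_g$, or one of $\mu_e/\mu_g$ and $\mu_g/\mu_e$ tends to zero. We write $e\sim g$ in the first case, and $e\prec g$ if $\mu_e/\mu_g\to0$. The classes of $\sim$ are called \emph{levels}. Since $|a_{uv}|\le L$, the same reasoning shows that eventually
\begin{equation}\label{eq:mu}
\frac{\mu_{[u,v]}}{\mu_{[u,u]}}\sqrt{\frac{\mu_{[u]}}{\mu_{[v]}}}\,\le\,1\qquad\text{for every edge }u\to v .
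\end{equation}
Treating the levels separately, as we do next, is the idea behind the Bergman fan of a matroid \cite{AK}.

Build a spanning tree $T$ of $\Gamma$ greedily, starting with the highest level. We draw $T$ with $o$ at the top, so the arcs \emph{above} a vertex or an arc are those on its path to $o$. For $e\in T$, let $\Gamma_e$ be the set of vertices below $e$. An arc \emph{crosses} $\Gamma_e$ if it has exactly one end there.

Every arc of $\widehat\Gamma$ that crosses $\Gamma_e$ is $\preceq e$. For arcs of $\Gamma$ this follows from the greedy choice. The supply arcs into $\Gamma_e$ carry positive flows, and their sum is the net flow out of $\Gamma_e$ through arcs of $\Gamma$. So the claim holds for them too. We put
$$
\mathcal D_e=\{v\in V:\,v^-\in\Gamma_e\text{ and }[v]\sim e\}\quad\text{for }e\in T,
$$
and $\mathcal D_e=\emptyset$ for the other arcs of $\Gamma$. For a vertex $z$, let $\mathcal D_z$ be the set of nodes $v$ such that $v^-$ is equal to or below $z$, and $v\in\mathcal D_e$ for some $e$ above $z$. These sets have the following properties.
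\begin{enumerate}
\item[(D1)] If $v\in\mathcal D_e$, then each arc $g$ above $v^-$ satisfies $g\succeq e$, and $v\in\mathcal D_g$ if and only if $g\sim e$.
\item[(D2)] If $e\neq g$ and $\mathcal D_e$ meets $\mathcal D_g$, then $e\sim g$ and one of the two arcs is above the other. The set of the upper arc contains that of the lower arc.
\item[(D3)] If $e$ is above $z$ and $\mathcal D_e$ meets $\mathcal D_z$, then $\mathcal D_e\supseteq\mathcal D_z$.
\end{enumerate}
Property (D1) restates the claim just proved for supply arcs, and (D2) is immediate. For (D3), note that by (D1) the supply arcs of all nodes in $\mathcal D_z$ have the lowest level that occurs above $z$.

A constant vector $\theta$, indexed by the arcs of $\widehat\Gamma$, is \emph{balanced} if, for each $e\in T$, its net flow out of $\Gamma_e$ through the arcs $g\sim e$ is zero. Given such a vector, let $F'$ be the circulation with $F'_g=\theta_g\mu_g$ for all $g\notin T$. Conservation across $\Gamma_e$ gives
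\begin{equation}\label{eq:lift}
F'_e=(\theta_e+o(1))\,\mu_e\qquad\text{for all }e\in T .
\end{equation}

We use two kinds of balanced vectors. For $q\in\R^V$, write $q(\mathcal D)=\sum_{v\in\mathcal D}q_v$. Let $\theta(q)$ be the vector that has the value $q_v$ on $[v]$, carries $q(\mathcal D_e)$ toward the root on each $e\in T$, and is zero elsewhere. It is balanced. For the second kind, call an arc $e$ of $\Gamma$ \emph{critical} if it lies on no cycle of $\Gamma$ whose arcs are all $\succeq e$.

\begin{lem}\label{lem:phi}
Every critical arc $e$ lies in $T$ and has $\mathcal D_e\neq\emptyset$. There is a balanced vector $\phi$ that vanishes on the supply arcs and the critical arcs, and satisfies $1\le|\phi_e|\le5$ on all other arcs.
\end{lem}

\begin{proof}
An arc $g$ of $\Gamma$ outside $T$ closes a cycle with arcs of $T$ that are all $\succeq g$. So critical arcs lie in $T$. Let $e$ be critical. By conservation of $F$, some other arc $g\sim e$ crosses $\Gamma_e$. If $g$ were in $\Gamma$, the cycle that it closes would contain $e$, which is impossible. So $g$ is a supply arc, and $\mathcal D_e\ne\emptyset$.

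Seymour's theorem \cite{Seymour} states that every bridgeless multigraph, with any orientation, has an integer circulation whose absolute values lie in $\{1,\dots,5\}$. For each level, contract the arcs of $\Gamma$ of higher level and delete those of lower level. The bridges of the resulting graph are the critical arcs of that level. Remove them, and define $\phi$ on the remaining arcs by Seymour's theorem. For $e\in T$, no arc of higher level than $e$ crosses $\Gamma_e$. So $\Gamma_e$ is a union of contracted vertices at the level of $e$, and $\phi$ is balanced.
\end{proof}

Next we cut $T$ into blocks. Put $s=\lceil4N/\log_2N\rceil$. While the tree has at least $s$ arcs, choose a lowest vertex $z$ with at least $s$ arcs below it. Each branch below $z$, including the arc that joins it to $z$, has at most $s$ arcs. Remove whole branches until between $s$ and $2s$ arcs have been removed, and let them form the next \emph{block}. The arcs left at the end, if any, form the last block.

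Each block is a subtree with at most $2s$ arcs. Number the blocks $1,\dots,h$ in order of removal, and let $k(e)$ be the number of the block containing $e$. Then $k(e)$ is nondecreasing toward the root. Since $h\le1+N/s$, we have
$$
\kappa:=2^h\le2N^{1/4}.
$$

An arc $g\in T$ is \emph{major} if $|\mathcal D_g|>\sqrt N$ and $g\prec e$ for all $e$ above $g$. By (D2), the sets $\mathcal D_g$ of major arcs are disjoint, so there are at most $\sqrt N$ major arcs. A vertex is \emph{special} if it is the top vertex of a block or the upper end of a major arc. There are $O(\sqrt N)$ special vertices. At a vertex that is not special, all arcs of $T$ belong to one block.

For $v\in V$, put $q^0_v=2^{k(e)}$, where $e$ is the arc immediately above $v^-$. Then $2\le q^0_v\le\kappa$. Summing over the blocks gives
\begin{equation}\label{eq:q0}
q^0(\mathcal D_e)\le\sum_{k\le k(e)}2s\cdot2^k\le4s\,2^{k(e)}\qquad\text{for }e\in T .
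\end{equation}
We now \emph{mark} one node in each nonempty set of the following two kinds:
\begin{enumerate}
\item[(a)] the inclusion-minimal sets among the $\mathcal D_e$ with $q^0(\mathcal D_e)\ge\kappa$;
\item[(b)] the sets $\mathcal D_z$ with $z$ special, and the sets $\mathcal D_{[u,u]}$ with $u^+$ special.
\end{enumerate}
Every marked node lies in $\mathcal D_e$ for some arc $e$. Put $q_v=11\kappa$ if $v$ is marked, and $q_v=q_v^0$ otherwise.

\begin{lem}\label{lem:q}
For every $e\in T$, the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal D_e$ contains a marked node, then $q(\mathcal D_e)\ge11\kappa$. Otherwise $q(\mathcal D_e)<\kappa$.
\item[(ii)] We have $q(\mathcal D_e)=O(s\,2^{k(e)})$.
\item[(iii)] If $\mathcal D_e\ne\emptyset$, then $q(\mathcal D_e)\ge2^{k(e)}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $q^0(\mathcal D_e)\ge\kappa$, then $\mathcal D_e$ contains a set of kind (a) and hence a marked node. This gives (i).

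By (D2), the sets of kind (a) are disjoint, and each one that meets $\mathcal D_e$ either lies in $\mathcal D_e$ or contains it. So $\mathcal D_e$ has at most $q^0(\mathcal D_e)/\kappa+1$ marks of kind (a). There are $O(\sqrt N)$ marks of kind (b). Hence
$$
q(\mathcal D_e)\le12\,q^0(\mathcal D_e)+O(\kappa\sqrt N).
$$
Now (ii) follows from (\ref{eq:q0}) and $N^{3/4}=O(s)$.

For (iii), take $v\in\mathcal D_e$ and consider the block of the arc immediately above $v^-$. If it contains $e$, then $q_v\ge2^{k(e)}$. Otherwise $e$ is above the top vertex $z$ of that block, and $v\in\mathcal D_z$. By (D3), $\mathcal D_e$ contains the node marked in $\mathcal D_z$. So $q(\mathcal D_e)\ge11\kappa\ge2^{k(e)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shrink}]
Consider the balanced vector $\theta=\theta(q)+2\kappa\phi$. On the supply arcs, $\theta_{[v]}=q_v$ lies in $[2,11\kappa]$. On each arc $e$ of $\Gamma$ we have $|\theta_e|\le q(\mathcal D_e)+10\kappa$. If $e$ is critical, then $|\theta_e|=q(\mathcal D_e)\ge2$ by Lemma \ref{lem:phi}. If $e$ is not critical, then $2\kappa\le|2\kappa\phi_e|\le10\kappa$, and Lemma \ref{lem:q}(i) gives $|\theta_e|\ge\kappa$.

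So $\theta$ has no zero entry. The circulations $F'$ in (\ref{eq:lift}) are therefore eventually admissible, and the ratios $|F'_e/F_e|$ stay bounded away from $0$ and $\infty$. By (\ref{eq:inverse}) and (\ref{eq:mu}), it remains to show that
\begin{equation}\label{eq:goal}
\frac{|\theta_g|}{|\theta_e|}\sqrt{\frac{q_u}{q_v}}\,=\,O(s)\qquad\text{for every free arc }g=[u,v],\text{ where }e=[u,u].
\end{equation}

If $|\mathcal D_g|\le\sqrt N$, then $|\theta_g|=O(\kappa\sqrt N)$. The left side of (\ref{eq:goal}) is then $O(\kappa^{3/2}\sqrt N)=O(N^{7/8})$, which is $O(s)$.

Suppose from now on that $|\mathcal D_g|>\sqrt N$. Then $g\in T$, and we put $k=k(g)$. Lemma \ref{lem:q}(ii) gives $|\theta_g|=O(s2^k)$. The arc immediately above $v^-$ is $g$ or lies above $g$, so $q_v\ge2^k$. It is therefore enough to prove that
\begin{equation}\label{eq:rigid}
11\,\theta_e^2\,\ge\,2^kq_u .
\end{equation}
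This is clear if $|\theta_e|\ge\kappa$. So assume $|\theta_e|<\kappa$. Then $e$ is critical, and $\mathcal D_e$ is nonempty and contains no marked node. By rule (b), $u^+$ is not special. Both $e$ and $g$ are arcs of $T$ at $u^+$, so $k(e)=k$. By (D1), all arcs above $e$ are $\succeq e$.

We claim that $u^+$ is the upper end of $e$. If not, then $g$ lies immediately below $e$, and $g\preceq e$ by (D1). If $g\sim e$, then $\mathcal D_e\supseteq\mathcal D_g$, and $|\theta_e|=q(\mathcal D_e)>2\sqrt N\ge\kappa$. If $g\prec e$, then $g$ is major and $u^+$ is special. Both conclusions are false, and the claim follows.

Thus $e$ is the arc immediately above $u^-$, and $q_u^0=2^k$. The node $u$ is not marked. For otherwise $u\in\mathcal D_{e'}$ for an arc $e'$ equal to or above $e$. Then $e'\succeq e$, while (D1) gives $e\succeq e'$. This would put the marked node $u$ in $\mathcal D_e$. Hence $q_u=2^k$. Finally, Lemma \ref{lem:q}(iii) gives $|\theta_e|=q(\mathcal D_e)\ge2^k$, and (\ref{eq:rigid}) follows.

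The height of $F'$ is thus eventually $O(s)=O(p/\ln p)$. For a sufficiently large absolute constant $c_0$, this contradicts the choice of the sequence $F$.
\end{proof}

\section{Discussion}

The order of a tube volume can depend on edge weights as large as $p/(4\ln p)$, and weights beyond a constant multiple of this never change it. Below the stabilization radius, the order depends on whether a singularity reaches into the chosen cube. On the unit cube, that question is already NP-hard.

Our results have three limitations. First, they concern the exponents in (\ref{eq:asymp}). The constant factor continues to depend on the prior, and in our examples only the logarithmic exponent $m$ changes with the radius. Second, we have not optimized $c$, and we do not know whether $\rho(p)\ln p/p$ converges. Third, our lower bounds do not extend to the full strong-unfaithfulness volume. In ${\rm Loop}_n$, the tubes of certain non-adjacent pairs are already larger than the tube that we study. Corollary \ref{cor:VG} shows that $V_G(\lambda)$ stabilizes by radius $O(p/\ln p)$, and it remains open whether a bounded radius suffices for it.

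\end{document}
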